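# Logarithmic Sobolev Inequalities for Lattice Gibbs States via Gaussian Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gibbs states on $\mathbb Z^d$ for bounded interactions of finite range. The spins lie in a finite set or, when the interaction is bounded in $C^2$, in a compact connected manifold. We prove that Gaussian concentration of all functions with bounded gradient implies a logarithmic Sobolev inequality whose constant does not depend on the volume. It also implies uniqueness of the Gibbs state. Herbst's argument can therefore be reversed at every temperature, without a convexity or mixing assumption. The proof rests on a version of the Holley–Stroock perturbation lemma which remains useful in arbitrarily large dimension.

## 0. Introduction

Holley and Stroock [8] control simulated annealing through the logarithmic Sobolev constant of the Gibbs measure, and they single out state spaces of arbitrarily large dimension as the place where this should matter. They estimate the constant in two ways. Their perturbation lemma ([8], Lemma (3.13)) costs the exponential of the oscillation of the energy. Their sharper result ([8], Theorem (3.21)) needs an ordinary Sobolev inequality. For a system of many spins, both estimates deteriorate with the volume. This leaves the question of which property of a Gibbs state keeps the constant bounded.

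One property is necessary. By Herbst's argument, a logarithmic Sobolev inequality forces every function of bounded gradient to have Gaussian tails. For general measures this is far from sufficient, and even Talagrand's stronger transportation inequality does not suffice [4]. We show that for lattice systems it is sufficient.

The known converses to Herbst's argument are due to Wang [15], Milman [12], and Gozlan, Roberto and Samson [7]. Otto and Villani [13] proved one for the transportation inequality. All of them require the product of the concentration constant and the negative part of the curvature to be below a universal threshold. For a spin system, that is a condition of high temperature or near convexity. The classical lattice theory [3, 9, 10, 14] assumes instead a mixing condition which is uniform over boundary conditions, and recent work which relaxes it [16] still starts from spatial mixing. Our hypothesis concerns a single measure and has no smallness condition.

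Fix $d\ge2$, $r\ge1$, and a finite or infinite set $\Lambda\subseteq\mathbb Z^d$. Let $S$ be a finite set or a compact connected Riemannian manifold, with uniform probability measure $\lambda$. For $z\in\Lambda$ put $\Delta_z=\{x\in\Lambda:|x-z|_\infty\le r\}$, and let $U_z$ be a function of the spins in $\Delta_z$ with $|U_z|\le1$. If $S$ is a manifold, assume also that $U_z$ is $C^2$, with gradient and Hessian of norm at most 1.

A *Gibbs state* at inverse temperature $\beta$ is a probability measure $\mu$ on $S^\Lambda$ whose conditional law in each finite set $B$, given the other spins, has $\lambda^B$-density proportional to
$$\exp\Big(-\beta\sum_{\Delta_z\cap B\ne\emptyset}U_z\Big).$$
Translation invariance is not assumed, so a boundary condition can be absorbed into the $U_z$.

A *test function* is a bounded Lipschitz function of finitely many spins. If $S$ is a manifold, $|\nabla_xg|$ is the length of the gradient of $g$ in the variable $\sigma_x$. If $S$ is finite, $|\nabla_xg|(\sigma)$ is the oscillation of $g$ when $\sigma_x$ varies and the other spins are held fixed. Set
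$$|\nabla g|^2=\sum_x|\nabla_xg|^2,\qquad \mathcal E(g)=\int|\nabla g|^2d\mu,\qquad \operatorname{Ent}(f)=\int f\log\frac f{\mu f}\,d\mu .$$
Let $A(\mu)\in[0,\infty]$ be the best constant in
$$\operatorname{Ent}(g^2)\le A\,\mathcal E(g)\quad\text{for all test functions }g.\tag{0.1}$$
Let $\chi(\mu)$ be the infimum of those $\chi>0$ for which
$$\int\exp\big((F-\mu F)^2/\chi\big)\,d\mu\le2\quad\text{for all test functions $F$ with }|\nabla F|\le1.\tag{0.2}$$
Finally, let $v(\mu)$ be the supremum of the variances of these same $F$.

**(0.3) Theorem.** *For each $b<\infty$ there is a $C=C(S,d,r,b)$ such that every Gibbs state $\mu$ as above, on any $\Lambda$ and at any $\beta\in[0,b]$, satisfies*
$$\chi(\mu)/C\le A(\mu)\le\exp\big(C(1+\chi(\mu))^{d-1}\big).$$
*If $\chi(\mu)<\infty$, then $\mu$ is the only Gibbs state for this interaction and this $\beta$.*

A bound on variances alone still gives a weak inequality which is free of the volume.

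**(0.4) Theorem.** *In the same setting, for every integer $w\ge1$ and every test function $g$,*
$$\operatorname{Ent}(g^2)\le e^{Cw^{d-1}}\mathcal E(g)+\frac{C(1+v(\mu))}{w}\,\|g\|_\infty^2 .$$

For finite $S$, condition (0.2) is what Herbst's argument delivers. It asks for more than the bounded differences inequality, which tests only those $F$ with $\sum_x\sup|\nabla_xF|^2\le1$. That inequality is known to imply uniqueness among translation invariant states [5], and we make no claim under it.

Here is the idea, for a manifold and a finite $\Lambda$. Cut the lattice into cubes of side $w$ along a random grid. Inside a cube, the Holley–Stroock lemma costs a constant $\alpha(w)$. We show that the interactions between different cubes cost only a small multiple of the squared Wasserstein distance $W_2^2$. That is, for a probability density $f$,
$$\operatorname{Ent}(f)\le\alpha(w)\,\mathcal E(\sqrt f)+\frac{C\beta}{w}\,W_2(f\mu,\mu)^2.\tag{0.5}$$
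This holds at every temperature. It resembles the HWI inequality of [13] with curvature of order $-\beta/w$, and $w$ is ours to choose. If, for instance, $W_2(f\mu,\mu)^2\le K\operatorname{Ent}(f)$ for some $K$, however large, then a large $w$ absorbs the last term and (0.1) follows.

Section 1 proves the inequality behind (0.5) on an arbitrary product space. Section 2 combines it with concentration, and also covers unbounded spins with interactions of infinite range. Section 3 proves the two theorems for manifolds and examines the exponent $d-1$. Section 4 treats finite $S$, which needs an additional construction. Section 5 gives consequences for coupling and for simulated annealing.

We use the following standard facts (see [2]).

* **(a)** Entropy is subadditive for product measures, so $A$ of a product is at most the largest $A$ of its factors. The uniform measure on $S$, or on a Euclidean cube, has $A<\infty$.
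* **(b)** If $d\mu'/d\mu\propto e^{-W}$, then $A(\mu')\le e^{\sup W-\inf W}A(\mu)$ ([8], Lemma (3.13)).
* **(c)** $\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\mu g)^2)+2\operatorname{Var}(g)$ (Rothaus, Deuschel; [8], Lemma (3.17)).
* **(d)** (Herbst) If $\operatorname{Ent}(e^{tF})\le at^2\mu(e^{tF})$ for all real $t$, then $\log\mu(e^{t(F-\mu F)})\le at^2$ for all $t$. The latter bound implies $\mu\big(\exp((F-\mu F)^2/6a)\big)\le2$.

## 1. General Results

In this section and the next, $\Lambda$ is any finite set. For $x\in\Lambda$, let $(S_x,\rho_x)$ be a complete separable metric space with a probability measure $\lambda_x$. Give $\mathbf E=\prod_xS_x$ the metric $\rho=(\sum_x\rho_x^2)^{1/2}$, and let $W_2$ be the corresponding quadratic Wasserstein distance. Let $U:\mathbf E\to\mathbb R$ be continuous, and assume that $\mu\propto e^{-U}\prod_x\lambda_x$ is a probability measure with finite second moment.

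Write $\sigma^{x\to a}$ for $\sigma$ with the spin at $x$ replaced by $a$. For $x\ne y$, choose $J_{xy}=J_{yx}\in[0,\infty]$ so that, for all $\sigma,a,a'$,
$$\big|U(\sigma^{x\to a,\,y\to a'})-U(\sigma^{x\to a})-U(\sigma^{y\to a'})+U(\sigma)\big|\le J_{xy}\,\rho_x(\sigma_x,a)\,\rho_y(\sigma_y,a').\tag{1.1}$$
The value $\infty$ imposes no condition.

For $B\subseteq\Lambda$, let $\mu_Bf$ be the conditional expectation of $f$ given the spins outside $B$, and put
$$\operatorname{Ent}_B(f)=\int f\log\frac{f}{\mu_Bf}\,d\mu .$$
The function $\Phi(s,t)=s\log(s/t)-s+t$ is non-negative and jointly convex. For every $\sigma$-algebra $\mathcal G$,
$$\mathbb E\Big[f\log\frac f{\mathbb E[f|\mathcal G]}\Big]=\min\big\{\mathbb E\,\Phi(f,c):\ c>0\text{ is $\mathcal G$-measurable}\big\}.\tag{1.2}$$
This is the conditional form of the identity behind (b).

Let $\mathcal P$ be a random partition of $\Lambda$ into blocks, and let $p_{xy}$ be the probability that it separates $x$ from $y$. With the convention $\infty\cdot0=0$, define
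$$\kappa=\max_x\sum_{y\ne x}J_{xy}\,p_{xy},\qquad \mathcal D(f)=\mathbb E\sum_{B\in\mathcal P}\operatorname{Ent}_B(f).\tag{1.3}$$

We will couple $f\mu$ with $\mu$ and move one block at a time. Ascolani, Lavenant and Zanella [1] use such partial moves, along the Knothe map, for log-concave measures, and Marton [11] has related entropy estimates for weak interactions. We need a coupling which is also nearly optimal for $W_2$. The next lemma makes this possible. It is an entropic counterpart of Fischer's inequality for the diagonal blocks of a positive definite matrix. Shannon entropy is denoted by $\mathsf H$.

**(1.4) Lemma.** *Suppose that the $S_x$ are finite and that $(X,Y)$ has a law on $\mathbf E\times\mathbf E$ of the form*
$$\pi(\xi,\eta)=a(\xi)\,a'(\eta)\prod_xk_x(\xi_x,\eta_x)$$
*with positive factors. Let $Z^B$ agree with $X$ on $B$ and with $Y$ off $B$. Then, for every partition of $\Lambda$ into blocks $B$,*
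$$\sum_B\big[\mathsf H(Z^B)-\mathsf H(Y)\big]\ge\mathsf H(X)-\mathsf H(Y).$$

*Proof.* When $Z^B=(X_B,Y_{B^c})$ is fixed, $\pi$ is the product of a function of $X_{B^c}$ and a function of $Y_B$. These two variables are therefore conditionally independent, and so $\mathsf H(Y_B|Z^B)=\mathsf H(Y_B|X,Y_{B^c})$. Expanding $\mathsf H(X_B,Y)$ in two ways now gives
$$\mathsf H(Z^B)-\mathsf H(Y)=\mathsf H(X_B|Y)-\mathsf H(Y_B|X,Y_{B^c}).$$
By the chain rule, and because conditioning decreases entropy,
$$\sum_B\mathsf H(X_B|Y)\ge\mathsf H(X|Y),\qquad\sum_B\mathsf H(Y_B|X,Y_{B^c})\le\mathsf H(Y|X).$$
Finally, $\mathsf H(X|Y)-\mathsf H(Y|X)=\mathsf H(X)-\mathsf H(Y)$. Q.E.D.

**(1.5) Theorem.** *Assume $\kappa<\infty$. If $f$ is continuous, $\log f$ is bounded, and $\mu f=1$, then*
$$\operatorname{Ent}(f)\le\mathcal D(f)+\frac\kappa2\,W_2(f\mu,\mu)^2.$$

*Proof.* Suppose first that the $S_x$ are finite. After discarding null points, we may assume that $\mu$ and $\nu=f\mu$ are strictly positive. Given $\varepsilon>0$, let $\pi$ minimize $\int\rho^2d\pi-\varepsilon\mathsf H(\pi)$ among the couplings of $\mu$ and $\nu$. The product coupling is strictly positive and $s\log s$ has slope $-\infty$ at 0, so $\pi$ is strictly positive. Lagrange multipliers then show that $\pi$ has the form required in Lemma (1.4), with $k_x=\exp(-\rho_x^2/\varepsilon)$. Let $(X,Y)$ have law $\pi$. Comparison with an optimal coupling gives
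$$\mathbb E\,\rho(X,Y)^2\le W_2(\nu,\mu)^2+2\varepsilon\log|\mathbf E|.\tag{1.6}$$

Put $V=-\log\mu$. It differs from $U$ by a sum of functions of one spin, so it also satisfies (1.1). For a random configuration $Z$, let $h(Z)=\mathbb EV(Z)-\mathsf H(Z)$ be the relative entropy of its law with respect to $\mu$. Thus $h(X)=0$ and $h(Y)=\operatorname{Ent}(f)$.

The configurations $Z^B$ and $Y$ have the same marginal off $B$, and the relative entropy of that marginal is $h(Y)-\operatorname{Ent}_B(f)$. Passing to a marginal decreases relative entropy. Hence
$$\operatorname{Ent}_B(f)\ge h(Y)-h(Z^B).$$
Summing over the blocks of a fixed partition and using Lemma (1.4), we obtain
$$\sum_B\operatorname{Ent}_B(f)\ge h(Y)-h(X)+\mathbb ER=\operatorname{Ent}(f)+\mathbb ER,\tag{1.7}$$
where
$$R=V(X)-V(Y)-\sum_B\big[V(Z^B)-V(Y)\big].$$

To bound $R$, order the sites. Let $I_x$ be the set of sites preceding $x$, and let $I_x'$ consist of those which lie in the block of $x$. For $I\not\ni x$, put $\delta_x(I)=V(Z^{I\cup\{x\}})-V(Z^I)$. Telescoping gives
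$$R=\sum_x\big[\delta_x(I_x)-\delta_x(I'_x)\big].$$
By (1.1), adding a site $y$ to $I$ changes $\delta_x(I)$ by at most $J_{xy}\rho_x\rho_y$, where $\rho_x$ stands for $\rho_x(X_x,Y_x)$. Therefore
$$|R|\le\sum_{\{x,y\}\text{ separated}}J_{xy}\,\rho_x\rho_y\le\frac12\sum_x\rho_x^2\sum_{y\text{ separated from }x}J_{xy}.$$
The coupling does not depend on the partition. Average (1.7) over $\mathcal P$, apply (1.6), and let $\varepsilon\to0$. This proves the theorem for finite spaces.

Next suppose that the $S_x$ are compact. Choose finitely supported $\lambda_x^n$ converging weakly to $\lambda_x$, define $\mu^n$ from them, and apply the finite case to $f/\mu^nf$. The measures $\mu^n$ and $f\mu^n/\mu^nf$ converge weakly, hence in $W_2$. Also
$$\mu^n_Bf=\frac{\int fe^{-U}\prod_{x\in B}d\lambda^n_x}{\int e^{-U}\prod_{x\in B}d\lambda^n_x}$$
converges uniformly to $\mu_Bf$, because $f$ and $U$ are uniformly continuous. Every term of the inequality therefore converges.

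In general, let $K_n$ be increasing products of compact sets with $\mu(K_n)\to1$, and take $\mu^n=\mu(\,\cdot\,|K_n)$. By (1.2), the value of $\operatorname{Ent}_B(f)$ under $\mu^n$ is at most $1/\mu(K_n)$ times its value under $\mu$. The other two terms converge, since $\log f$ is bounded and $\mu$ has a second moment. Q.E.D.

## 2. Logarithmic Sobolev Inequality

Define $\chi_\rho=\chi_\rho(\mu)$ and $v_\rho=v_\rho(\mu)$ like $\chi(\mu)$ and $v(\mu)$, but with $F$ ranging over the functions which are 1-Lipschitz for $\rho$. For manifolds with their geodesic distance, the two pairs of definitions agree.

The route of this section, through a defective transportation inequality and a logarithmic Sobolev inequality with a small defect, is that of [7]. Up to constants, the first estimate below is theirs.

**(2.1) Lemma.** *If $\nu=f\mu$ is a probability measure with $f$ bounded, then*
$$W_2(\nu,\mu)^2\le\chi_\rho\,\big(4\operatorname{Ent}(f)+5\big)\qquad\text{and}\qquad W_2(\nu,\mu)^2\le4v_\rho\|f\|_\infty .$$

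*Proof.* By Kantorovich duality, $W_2(\nu,\mu)^2$ is the supremum of $\nu u-\mu u'$ over bounded continuous $u,u'$ with $u(\xi)-u'(\eta)\le\rho(\xi,\eta)^2$. Let $m$ be a $\nu$-median of $u$ and $m'$ a $\mu$-median of $u'$. Then
$$\nu(u\wedge m')\le\tfrac12(m+m')\le\mu(u'\vee m).$$
Let $F$ be the distance to $\{u'\le m'\}$ and $G$ the distance to $\{u\ge m\}$. We have $(u-m')^+\le F^2$ and $(m-u')^+\le G^2$. Consequently
$$\nu u-\mu u'\le\nu(F^2)+\mu(G^2),\qquad \mu(F=0)\ge\tfrac12,\qquad\nu(G=0)\ge\tfrac12 .$$

For any function $\phi$, the Schwarz inequality gives $\mu(\phi=0)\,\mu(\phi^2)\le\operatorname{Var}(\phi)$. Since $\mu(G=0)\ge1/(2\|f\|_\infty)$, each of $\nu(F^2)$ and $\mu(G^2)$ is at most $2v_\rho\|f\|_\infty$. This is the second estimate.

For the first, put $L=\chi_\rho(\operatorname{Ent}(f)+\log2)$. The inequality $\nu\psi\le\operatorname{Ent}(f)+\log\mu(e^\psi)$ gives $\nu((\phi-\mu\phi)^2)\le L$ for every 1-Lipschitz $\phi$. Jensen's inequality gives $v_\rho\le\chi_\rho\log2$. Now $(\mu F)^2\le\operatorname{Var}(F)$, so
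$$\nu(F^2)\le2L+2\chi_\rho\log2 .$$
Also $\frac12(\mu G)^2\le\nu((G-\mu G)^2)\le L$, so
$$\mu(G^2)\le2L+\chi_\rho\log2 .$$
Add these, and note that $7\log2<5$. Q.E.D.

Combine the lemma with Theorem (1.5) and use homogeneity. For continuous $f$ with $\log f$ bounded, we get
$$\operatorname{Ent}(f)\le\mathcal D(f)+2\kappa v_\rho\|f\|_\infty\tag{2.2}$$
and
$$\operatorname{Ent}(f)\le\tfrac54\mathcal D(f)+\tfrac5{16}\,\mu f\qquad\text{if }\kappa\chi_\rho\le\tfrac1{10}.\tag{2.3}$$

For the rest of this section, each $S_x$ is either a finite set or a complete connected Riemannian manifold on which $\lambda_x$ has a density, so that $\mathcal E$ is defined. Here and later, to apply an inequality such as (2.3) to $f=g^2$, we first replace $g$ by $(g^2+\varepsilon)^{1/2}$ and then let $\varepsilon\to0$. This replacement does not increase any $|\nabla_xg|$.

**(2.4) Lemma.** *Suppose that $\operatorname{Ent}(g^2)\le a\,\mathcal E(g)+\frac5{16}\mu(g^2)$ for all test functions $g$. Then $A(\mu)\le\frac{36}5a$. This holds for infinite $\Lambda$ as well.*

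*Proof.* If $\mu(g\ne0)\le\frac12$, Jensen's inequality gives $\operatorname{Ent}(g^2)\ge\mu(g^2)\log2$. Apply this to $(g-m)^\pm$, where $m$ is a median of an arbitrary test function $g$. Since $\mathcal E((g-m)^+)+\mathcal E((g-m)^-)\le\mathcal E(g)$, we find
$$\operatorname{Var}(g)\le\frac{a\,\mathcal E(g)}{\log2-5/16}.$$
By (c), $\operatorname{Ent}(g^2)\le a\,\mathcal E(g)+\frac{37}{16}\operatorname{Var}(g)$, and this is at most $\frac{36}5a\,\mathcal E(g)$. Q.E.D.

**(2.5) Theorem.** *Suppose that $\kappa\chi_\rho(\mu)\le\frac1{10}$. Suppose also that every block $B$ which occurs in $\mathcal P$ satisfies*
$$\operatorname{Ent}_B(g^2)\le\alpha\sum_{x\in B}\int|\nabla_xg|^2d\mu$$
*for all test functions $g$. Then $A(\mu)\le9\alpha$.*

*Proof.* The second hypothesis gives $\mathcal D(g^2)\le\alpha\,\mathcal E(g)$. Use (2.3) and Lemma (2.4). Q.E.D.

The only geometry needed is a way to make $\kappa$ small with blocks of bounded size. This is possible, for example, for nearest neighbor interactions on a tree of bounded degree: cut it at a random depth modulo $w$. On $\mathbb Z^d$ it requires no rate of decay beyond summability.

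**(2.6) Corollary.** *Let $P$ be a polynomial of even degree at least 4 with positive leading coefficient, and let $j\ge0$ be an even summable function on $\mathbb Z^d$. For finite $\Lambda\subset\mathbb Z^d$, let*
$$\mu(d\sigma)\propto\exp\Big(-\sum_x\big(P(\sigma_x)+h_x\sigma_x\big)-\sum_{\{x,y\}}j_{xy}\sigma_x\sigma_y\Big)d\sigma$$
*on $\mathbb R^\Lambda$, where the $h_x$ are arbitrary and $|j_{xy}|\le j(x-y)$. If $\chi_\rho(\mu)\le\chi<\infty$, then $A(\mu)$ is bounded in terms of $d$, $P$, $j$ and $\chi$ alone.*

*Proof.* Partition $\Lambda$ by a uniformly shifted grid of cubes of side $w$. Then
$$\kappa\le\sum_uj(u)\min(1,|u|_1/w),$$
which tends to 0 as $w\to\infty$. Fix $w$ so that $\kappa\chi\le\frac1{10}$.

Write $P=P_1+P_2$, with $P_1''\ge1+\sum_uj(u)$ and $P_2$ bounded. If $P_2$ is omitted, each conditional law in a cube has a potential whose Hessian is at least the identity. By the Bakry–Émery criterion [2], such a law has $A\le2$. By (b), Theorem (2.5) applies with $\alpha=2\exp(2w^d\|P_2\|_\infty)$. Q.E.D.

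## 3. The Lattice Case

Return to a possibly infinite $\Lambda\subseteq\mathbb Z^d$. Set $n_0=(2r+1)^d$ and $c_0=2rd\,n_0^2$. A function is *local* if it depends on finitely many spins, and $\chi_\rho$ and $v_\rho$ now refer to local functions. The symbol $\sum_B$ denotes a sum over all lattice cubes of side $w$, each intersected with $\Lambda$.

The first lemma is stated for general compact spin spaces, because Section 4 needs it in that form.

**(3.1) Lemma.** *Let the $(S_x,\rho_x)$ be compact. Let $V_z$, $z\in\Lambda$, be uniformly bounded continuous functions, where $V_z$ depends on the spins in $\Delta_z$ and satisfies (1.1) with $J_{xy}=K$. Let $\mu$ be a Gibbs state for $\sum_zV_z$ with reference measures $\lambda_x$. Then, for positive continuous local $f$ and integers $w\ge1$:*

i) $\displaystyle\operatorname{Ent}(f)\le w^{-d}\sum_B\operatorname{Ent}_B(f)+\frac{2c_0Kv_\rho}{w}\|f\|_\infty$.

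ii) *If $w\ge10c_0K\chi_\rho$, then* $\displaystyle\operatorname{Ent}(f)\le\tfrac54w^{-d}\sum_B\operatorname{Ent}_B(f)+\tfrac5{16}\mu f$.

iii) *If $\chi_\rho<\infty$, there is no other Gibbs state.*

*Proof.* Let $\Lambda_n=\Lambda\cap[-n,n]^d$ and $D_n=\Lambda_n\setminus\Lambda_{n-2r}$, and let $\mu^n$ be the marginal of $\mu$ on $\Lambda_n$. Averaging the conditional law in $\Lambda_n$ over the outside spins shows that $\mu^n$ has the form considered in Section 1. Its energy is
$$\sum_{\Delta_z\subseteq\Lambda_n}V_z+V_\partial,$$
where $V_\partial$ is continuous, depends only on the spins in $D_n$, and has oscillation $O(n^d)$. Passing to a marginal does not increase $\chi_\rho$ or $v_\rho$.

In (1.1), take $J_{xy}=\infty$ when $x,y\in D_n$. For all other pairs take $J_{xy}=K\,\#\{z:x,y\in\Delta_z\}$. These finite entries vanish when $|x-y|_\infty>2r$, and their row sums are at most $Kn_0^2$.

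Partition $\Lambda_n$ by a uniformly shifted grid of side $w$, and merge all the cubes which meet $D_n$ into one block. Two sites of $D_n$ are never separated. Two sites within distance $2r$ are separated with probability at most $2rd/w$. Thus $\kappa\le c_0K/w$. For large $n$, $f$ does not depend on the merged block, which therefore contributes nothing to $\mathcal D(f)$. In each cube on which $f$ does depend, $\mu^n$ and $\mu$ have the same conditional law. A given cube belongs to the grid with probability $w^{-d}$. Hence i) and ii) follow from (2.2) and (2.3).

For iii), let $\nu$ be another Gibbs state. Put $f_n=d\nu^n/d\mu^n$ and $h_n=\operatorname{Ent}(f_n)$. The function $f_n$ is positive and continuous, and depends only on the spins in $D_n$. The sequence $h_n$ is non-decreasing and is $O(n^d)$.

Given $m$, take $n=m+w+2r$. Use the partition $\{\Lambda_k,\Lambda_n\setminus\Lambda_k\}$, with $k$ uniform on $\{m+1,\dots,m+w\}$. Again $\kappa\le c_0K/w$. Under $\mu^n$,
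$$\operatorname{Ent}_{\Lambda_k}(f_n)=0,\qquad\operatorname{Ent}_{\Lambda_n\setminus\Lambda_k}(f_n)=h_n-h_k\le h_n-h_m .$$
Theorem (1.5) and Lemma (2.1) give
$$h_m\le\delta\,(4h_{m+w+2r}+5),\qquad\delta=\frac{c_0K\chi_\rho}{2w}.$$
When $\delta\le\frac18$, iteration and the polynomial growth of $h_n$ yield $h_m\le10\delta$. Let $w\to\infty$. Then $h_m=0$ for every $m$, so $\nu=\mu$. Q.E.D.

From now on we are in the setting of the introduction, and $A_0=A(\lambda)$. The next estimate is a standard consequence of (a) and (b).

**(3.2) Lemma.** *There is a $c_1=c_1(d,r)$ such that, if $R\subseteq\Lambda$ lies in a cube of side $w$, then*
$$\operatorname{Ent}_R(g^2)\le A_0\,e^{c_1\beta w^{d-1}}\sum_{x\in R}\int|\nabla_xg|^2d\mu .$$

*Proof.* Consider all sets $R$ contained in a cube of side $2^k$, and all measures on $S^R$ with density proportional to $\exp(-\beta\sum_{z\in Z}U_z)$. Here $Z$ is any finite set, and the spins outside $R$ are frozen arbitrarily. Let $a_k$ be the supremum of their logarithmic Sobolev constants. By (b), $a_0\le A_0e^{2\beta n_0}$.

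Cut a cube of side $2^k$ into $2^d$ equal cubes. At most $c\,2^{k(d-1)}$ of the sets $\Delta_z$ meet two of them, where $c=c(d,r)$. If the corresponding terms are deleted, what remains is a product of measures of the same kind at scale $2^{k-1}$. By (a) and (b),
$$a_k\le a_{k-1}\exp\big(2c\beta\,2^{k(d-1)}\big).$$
Since $d\ge2$, the exponents form a geometric series. Apply the resulting bound to the conditional laws of $\mu$ in $R$, and integrate. Q.E.D.

**(3.3) Theorem.** *Give $S$ its geodesic distance if it is a manifold, and the $\{0,1\}$-valued distance if it is finite. There is a $c_2=c_2(d,r)$ such that every Gibbs state at every $\beta\ge0$ satisfies*
$$A(\mu)\le9A_0\exp\big(c_2\,\beta\,(1+\beta\chi_\rho(\mu))^{d-1}\big).$$

*Proof.* The functions $V_z=\beta U_z$ satisfy (1.1) with $K=4\beta$. For finite $S$ this follows from $|U_z|\le1$. For a manifold, move the two spins along minimizing geodesics and integrate the mixed second derivative.

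Take $w=1+\lfloor40c_0\beta\chi_\rho\rfloor$. Every site lies in $w^d$ cubes of side $w$, so Lemma (3.2) gives
$$w^{-d}\sum_B\operatorname{Ent}_B(g^2)\le A_0e^{c_1\beta w^{d-1}}\mathcal E(g).\tag{3.4}$$
Now apply Lemma (3.1) ii) and Lemma (2.4). Q.E.D.

*Proof of Theorems (0.3) and (0.4) for a manifold.* Here $\chi=\chi_\rho$ and $v=v_\rho$. The upper bound on $A(\mu)$ is Theorem (3.3), and uniqueness is Lemma (3.1) iii). If $|\nabla F|\le1$, then $\mathcal E(e^{tF/2})\le\frac{t^2}4\mu(e^{tF})$, so (d) gives $\chi(\mu)\le\frac32A(\mu)$. Theorem (0.4) follows from Lemma (3.1) i) and (3.4), which holds for every $w$. Q.E.D.

**(3.5) Remark.** The exponent $d-1$ in Theorem (3.3) cannot be lowered, and the lattice cannot be replaced there by an arbitrary graph of bounded degree.

Take a graph with an even number $N$ of vertices and degrees at most $D$, in which every set of $N/2$ vertices has at least $2hN$ boundary edges, for some $h\in(0,1]$. Let $S=\{0,1\}$, identify configurations with sets of vertices, and put
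$$U(\sigma)=|\partial\sigma|+h|\sigma|,\qquad\mu_\beta\propto e^{-\beta U}.$$
If $F$ is 1-Lipschitz for $\rho$, then $|F(\sigma)-F(\emptyset)|^2\le|\sigma|$. Hence $(F-\mu_\beta F)^2\le2|\sigma|+2\int|\sigma|\,d\mu_\beta$. Since $\mu_\beta(\sigma)\le e^{-\beta h|\sigma|}$, it follows that $\beta\chi_\rho(\mu_\beta)\le4/h$ for all large $\beta$.

On the other hand, let $g$ be the indicator of $\{|\sigma|>N/2\}$. For large $\beta$,
$$\operatorname{Ent}(g^2)\ge2^{-N}e^{-\beta hN},\qquad\mathcal E(g)\le N2^Ne^{-\beta(2hN-D)}.$$
Therefore $\liminf_{\beta\to\infty}\beta^{-1}\log A(\mu_\beta)\ge hN-D$.

For a cube of side $\ell$ in $\mathbb Z^d$, one can take $h$ of order $1/\ell$. Then $\beta\chi_\rho=O(\ell)$, while $\beta^{-1}\log A$ is at least of order $\ell^{d-1}$. For a sequence of expanders, $\beta\chi_\rho$ stays bounded while $\beta^{-1}\log A$ grows like $N$. In these examples $\beta$ is large in terms of $N$, so they do not determine the best exponent at a fixed temperature.

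## 4. The Finite Case

For finite $S$, Theorem (3.3) does not give Theorem (0.3), because $\chi_\rho$ grows with the volume even for independent spins. We therefore transfer the interaction to continuous auxiliary variables, in the spirit of the Hubbard–Stratonovich and Edwards–Sokal representations. In this section $S=\{1,\dots,q\}$, $\beta\le b$, and $C$ denotes constants which depend only on $q,d,r,b$.

Divide $[0,1]$ into equal intervals $I_1,\dots,I_q$. For each $a\in S$, choose a Lipschitz probability density $\psi_a$ supported in $I_a$. Put
$$\varphi_a=(1-\eta)\psi_a+\eta,\qquad Q_{aa'}=\int_{I_{a'}}\varphi_a(s)\,ds .$$
The matrix $Q$ tends to the identity as $\eta\to0$. We can therefore fix $\eta=\eta(q,d,r,b)>0$ so that each function
$$G_z=(Q^{-1})^{\otimes\Delta_z}\,e^{-\beta U_z}$$
on $S^{\Delta_z}$ lies between $\frac12e^{-b}$ and $2e^b$. For $\theta_z=(\theta_{z,x})_{x\in\Delta_z}\in[0,1]^{\Delta_z}$, set $\gamma_z(\theta_z)=G_z(\tau)$, where $\tau$ is determined by $\theta_{z,x}\in I_{\tau_x}$. Since $Q^{\otimes\Delta_z}G_z=e^{-\beta U_z}$, the function
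$$p_z(\theta_z|\sigma)=e^{\beta U_z(\sigma)}\,\gamma_z(\theta_z)\prod_{x\in\Delta_z}\varphi_{\sigma_x}(\theta_{z,x})\tag{4.1}$$
is a probability density in $\theta_z$. It lies between $1/C$ and $C$.

Let $\sigma$ have law $\mu$. Given $\sigma$, let the $\theta_z$ be independent with the densities (4.1). Write $\tilde\mu$ for the law of $\theta$. We regard $\theta_z$ as a spin at $z$, with the Euclidean distance.

**(4.2) Lemma.** *Given $\theta$, the $\sigma_x$ are independent, and*
$$\mathbb P(\sigma_x=a\,|\,\theta)\propto\prod_{z\in\Delta_x}\varphi_a(\theta_{z,x}).\tag{4.3}$$
*The measure $\tilde\mu$ is a Gibbs state for the reference measures proportional to $\gamma_z\,d\theta_z$ and the interaction*
$$V_x(\theta)=-\log\sum_{a\in S}\prod_{z\in\Delta_x}\varphi_a(\theta_{z,x}).$$
*This interaction satisfies the hypotheses of Lemma (3.1) with $K\le C$.*

*Proof.* We claim that the conditional density of any finite family of the variables $\sigma_x,\theta_z$, given all the others, is proportional to the product of those factors $\gamma_z(\theta_z)$ and $\varphi_{\sigma_x}(\theta_{z,x})$ which involve the family. Suppose first that, with each $\sigma_x$, the family contains all $\theta_z$ for $z\in\Delta_x$. Then the claim follows from the Gibbs property of $\mu$, because the factors $e^{\beta U_z}$ in (4.1) cancel the Boltzmann weights. Every finite family is contained in one of this kind, and further conditioning proves the claim in general.

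Families consisting of $\sigma$'s give the first assertion. For finite $B$, put $B^+=\bigcup_{z\in B}\Delta_z$. The conditional density of $(\theta_B,\sigma_{B^+})$ involves none of the remaining $\sigma$'s, and summing it over $\sigma_{B^+}$ gives the Gibbs property of $\tilde\mu$.

Finally, $V_x$ is a smooth function of the vectors $(\varphi_a(\theta_{z,x}))_{a\in S}\in[\eta,C]^q$, $z\in\Delta_x$. Each of these vectors is a Lipschitz function of the single spin $\theta_z$. This gives boundedness and (1.1). Q.E.D.

**(4.4) Lemma.** $\chi_\rho(\tilde\mu)\le C(1+\chi(\mu))$ *and* $v_\rho(\tilde\mu)\le C(1+v(\mu))$.

*Proof.* Let $G(\theta)$ be local and 1-Lipschitz, and put $F(\sigma)=\mathbb E[G|\sigma]$. By (a) and (b), the law of $\theta$ given $\sigma$ has logarithmic Sobolev constant at most $C$. By (d),
$$\mathbb E\big[\exp((G-F)^2/C)\,\big|\,\sigma\big]\le2,\qquad\operatorname{Var}(G|\sigma)\le C.\tag{4.5}$$

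Fix $\sigma$. If $\sigma'$ differs from $\sigma$ only at $x$, the likelihood ratio of the two conditional laws of $\theta$ is a function of $\theta_{\Delta_x}$ bounded by $C$. The Schwarz inequality then gives
$$|\nabla_xF|^2(\sigma)\le C\operatorname{Var}\big(\mathbb E[G\,|\,\sigma,\theta_{\Delta_x}]\,\big|\,\sigma\big).$$
Under the product measure $\mathbb P(\,\cdot\,|\sigma)$, decompose $G-F$ into its orthogonal (Hoeffding) components, which are indexed by non-empty sets of sites. The last variance is the sum of the squared norms of the components indexed by subsets of $\Delta_x$. A non-empty set is contained in at most $n_0$ of the $\Delta_x$. Hence
$$|\nabla F|^2\le Cn_0\operatorname{Var}(G|\sigma)\le C.$$

Now write $G-\mathbb EG=(G-F)+(F-\mu F)$. Use (4.5) for the first term, and the definitions of $\chi(\mu)$ and $v(\mu)$ for the second. Q.E.D.

**(4.6) Lemma.** *Let $f$ be a positive local function of $\sigma$, and let $\tilde f=\mathbb E[f|\theta]$. Then $\tilde f$ is positive, continuous and local. With the entropies of $\tilde f$ taken under $\tilde\mu$, and for every finite $B$,*
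$$\operatorname{Ent}(f)\le\operatorname{Ent}(\tilde f)+\sum_x\operatorname{Ent}_{\{x\}}(f),\qquad\operatorname{Ent}_B(\tilde f)\le\operatorname{Ent}_{B^+}(f).$$

*Proof.* The properties of $\tilde f$ follow from (4.3). We have
$$\operatorname{Ent}(f)=\operatorname{Ent}(\tilde f)+\mathbb E\big[f\log(f/\tilde f)\big].$$
The $\sigma_x$ are independent given $\theta$, so subadditivity bounds the last term by
$$\sum_x\mathbb E\Big[f\log\frac f{\mathbb E[f\,|\,\theta,\sigma_{\Lambda\setminus\{x\}}]}\Big].$$
By (1.2), the $x$-th summand is at most $\operatorname{Ent}_{\{x\}}(f)$.

For the second inequality, put $c=\mu_{B^+}f$ and $\tilde c=\mathbb E[c|\theta]$. The function $c$ depends only on the $\sigma_y$ with $y\notin B^+$, and for such $y$ the set $\Delta_y$ misses $B$. By (4.3), $\tilde c$ does not depend on $\theta_B$. Using (1.2) and then the convexity of $\Phi$,
$$\operatorname{Ent}_B(\tilde f)\le\mathbb E\,\Phi(\tilde f,\tilde c)\le\mathbb E\,\Phi(f,c)=\operatorname{Ent}_{B^+}(f).$$
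Q.E.D.

*Proof of Theorems (0.3) and (0.4) for finite $S$.* If $B$ is a cube of side $w$, then $B^+$ lies in a cube of side $w+2r$. Each site belongs to $B^+$ for at most $n_0w^d$ cubes $B$. By Lemma (3.2),
$$\sum_x\operatorname{Ent}_{\{x\}}(g^2)+\tfrac54w^{-d}\sum_B\operatorname{Ent}_{B^+}(g^2)\le e^{Cw^{d-1}}\mathcal E(g).$$

Suppose that $\chi(\mu)<\infty$. By Lemmas (4.2) and (4.4), Lemma (3.1) ii) applies to $\tilde\mu$ with some $w\le C(1+\chi(\mu))$. Since $\tilde\mu\tilde f=\mu f$, Lemma (4.6) turns its conclusion into
$$\operatorname{Ent}(g^2)\le e^{Cw^{d-1}}\mathcal E(g)+\tfrac5{16}\mu(g^2).$$
Lemma (2.4) now gives the upper bound on $A(\mu)$. If Lemma (3.1) i) is used instead, together with $\|\tilde f\|_\infty\le\|f\|_\infty$, the same steps prove Theorem (0.4).

Still assuming $\chi(\mu)<\infty$, let $\nu$ be another Gibbs state. Then $\tilde\nu$ and $\tilde\mu$ are Gibbs states for the same interaction, so they are equal by Lemma (3.1) iii). The kernel (4.3) recovers $\nu$ from $\tilde\nu$ and $\mu$ from $\tilde\mu$. Hence $\nu=\mu$.

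It remains to bound $\chi(\mu)$ by $CA(\mu)$. The conditional probabilities of a single spin are at least $1/C$, so
$$|\nabla_xe^{tF/2}|^2\le\frac{t^2}4|\nabla_xF|^2\max_{\sigma_x}e^{tF}\le Ct^2|\nabla_xF|^2\,\mu_{\{x\}}e^{tF}.$$
The factor $|\nabla_xF|$ does not depend on $\sigma_x$. Thus $\mathcal E(e^{tF/2})\le Ct^2\mu(e^{tF})$ when $|\nabla F|\le1$, and (d) completes the proof. Q.E.D.

## 5. Coupling and Simulated Annealing

We keep the setting of the introduction, but now $\Lambda$ has $N<\infty$ sites. Put $U=\sum_zU_z$, and let $\mu_\beta$ be the Gibbs measure.

Concentration can be obtained from a contraction estimate for any Markov chain which preserves $\mu_\beta$. The chain need not be reversible or local. By Theorem (0.3), such an estimate now yields a logarithmic Sobolev inequality. Write $[F]=\||\nabla F|\|_\infty$.

**(5.1) Corollary.** *Let $\beta\le b$, and let $P$ be a Markov kernel which preserves $\mu_\beta$. Suppose that, for all test functions $F$ and all $k\ge0$, $P^kF$ is a test function and*
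$$\log P(e^F)\le PF+a[F]^2,\qquad[P^kF]\le\ell_k[F],$$
*where $L=\sum_k\ell_k^2<\infty$. Then $A(\mu_\beta)\le\exp\big(C(1+aL)^{d-1}\big)$, with $C=C(S,d,r,b)$.*

*Proof.* We use the iteration of Djellout, Guillin and Wu [6]. By invariance,
$$\log\mu_\beta(e^F)\le\log\mu_\beta(e^{PF})+a[F]^2.$$
Apply this to $F,PF,P^2F,\dots$ in turn. Since $\ell_k\to0$, the functions $P^kF$ converge uniformly to $\mu_\beta F$. Hence $\log\mu_\beta(e^{F-\mu_\beta F})\le aL[F]^2$. By (d), $\chi(\mu_\beta)\le6aL$, and Theorem (0.3) applies. Q.E.D.

Finally we come back to the process of [8]. If $S$ is finite, let $\mathbf L_\beta$ be the Metropolis generator in which each site proposes a uniform new spin at rate one. If $S$ is a manifold, let $\mathbf L_\beta$ be the Laplacian on $S^\Lambda$ minus $\beta\nabla U\cdot\nabla$. Start the process in $\mu_0$, run it with generator $\mathbf L_{\beta(t)}$, and let $f_t$ be the density of its law at time $t$ with respect to $\mu_{\beta(t)}$. As long as Gaussian concentration persists, the relative entropy per site is controlled by a cooling rate which does not depend on the dimension.

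**(5.2) Theorem.** *Suppose that $\chi(\mu_\beta)\le\chi$ for $0\le\beta\le b$, and take $\beta(t)=bt/T$. Then*
$$\frac1N\int f_t\log f_t\,d\mu_{\beta(t)}\le\frac C{T^2},\qquad0\le t\le T,$$
*where $C$ depends only on $S,d,r,b$ and $\chi$.*

*Proof.* Denote the integral by $H(t)$, and write $\mu=\mu_{\beta(t)}$. The forward equation gives
$$H'=\int(\mathbf L_{\beta(t)}f_t)\log f_t\,d\mu+\frac bT\int(U-\mu U)f_t\,d\mu .$$
The first term is at most $-c\,\mathcal E(\sqrt{f_t})$. For a manifold this is an identity with $c=4$. For finite $S$ it follows from $(s-s')\log(s/s')\ge4(\sqrt s-\sqrt{s'})^2$, because the jump rates and the single-spin conditional probabilities are bounded below. By Theorem (0.3), this term is therefore at most $-c'H$.

We have $|\nabla U|\le C\sqrt N$. Theorem (0.3) and (d) give $\log\mu(e^{s(U-\mu U)})\le CNs^2$ for all $s$. Hence
$$\int(U-\mu U)f_t\,d\mu\le\inf_{s>0}\frac{H+CNs^2}s=2\sqrt{CNH}.$$
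Thus $H'\le-c'H+C\sqrt{NH}/T$. The right side is negative when $H>C^2N/(c'T)^2$, and $H(0)=0$. Q.E.D.
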